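\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title[Fictitious Play in Large Random Games]{Payoff Performance of Fictitious Play\\ in Large Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of the payoff earned by continuous-time fictitious play in a typical large two-player game. If the payoffs of an $n\times n$ game are independent standard normal variables, then with high probability the average payoffs of both players stay between two positive absolute constants, for a time exceeding every polynomial in $n$. Throughout this time the empirical strategies miss equilibrium by a constant margin. Fictitious play therefore Pareto dominates every Nash equilibrium whose support is much larger than $\log^3 n$, and is dominated by every equilibrium whose support is much smaller than $\log n$. The proof rests on an explicit invariant probability measure for fictitious play in an infinite random game, taken up to linear equivalence.
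\end{abstract}

\maketitle

In fictitious play (FP), introduced by Brown~\cite{Br}, each player responds optimally at every moment to the average past play of the opponent. The process need not approach Nash equilibrium~\cite{Sh}, and one would like to know what the players earn when it does not. Cycling can pay more than equilibrium~\cite{GH}. Ostrovski and van Strien~\cite{OvS} proved that every game with a unique, completely mixed equilibrium is linearly equivalent to one in which FP does at least as well as that equilibrium. They conjectured that FP already does better in `most' such games, without any change of payoffs.

The natural setting for a question about most games is a game with random payoffs. Much is known about its equilibria~\cite{BW,MB,BVV}, and about the dynamics in which each player responds only to the opponent's last move; see~\cite{KLZ} and the references there. For learning with long memory in general-sum random games, the work we know of uses simulations and non-rigorous methods from statistical physics~\cite{GF,PHF}. Proofs that FP is slow, or stays far from equilibrium, concern specially constructed games~\cite{BFH,GSSV,PPSC}.

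In this paper we analyse FP in an $n\times n$ game with independent standard normal payoffs. We show that, up to time $\exp(\log^K n)$ for any fixed $K$, both players earn an average payoff of order exactly one, while their empirical strategies stay away from equilibrium. In comparison, equilibria with support proportional to $n$, which dominate the expected number of equilibria, pay at most $n^{-1/2+o(1)}$. We also show that FP Pareto dominates the completely mixed equilibrium in almost all large games that have one. This confirms a version of the conjecture in~\cite{OvS}. It is not the literal one: our horizon is finite, and we condition on the existence of that equilibrium rather than its uniqueness.

The main difficulty is feedback: the columns of a player's matrix that get played depend on that same matrix. We find that in an infinite random game the feedback is exactly absorbed by a linear equivalence. The resulting invariant measure is built from Poisson processes with exponential intensity, whose invariance under \emph{independent} increments is known from the work of Ruzmaikina and Aizenman~\cite{RA}. In place of independence we use conservation of volume, a familiar feature of two-player learning dynamics~\cite{Ho,vS}. The passage to finite games uses a renewal construction in the spirit of Nummelin~\cite{Nu}.

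Section~\ref{s:not} fixes notation. Section~\ref{s:main} states the main theorem and compares FP with Nash equilibrium. In Section~\ref{s:inv} we construct the invariant measure, and in Section~\ref{s:reg} we describe its typical orbits. In Section~\ref{s:ren} we show that FP repeatedly forgets its past, and in Section~\ref{s:proof} we deduce the main theorem. Section~\ref{s:end} contains a conjecture and some remarks.

\section{Notation and basic tools}\label{s:not}

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density in any dimension, $\Phi$ for the normal distribution function and $\bar\Phi=1-\Phi$.

In a bimatrix game $(A,B)$, let $m_i(t)$ and $\ell_j(t)$ be the amounts of time in $[0,t]$ for which row $i$ and column $j$ are played. Given initial mixed strategies $p_0,q_0$, the \emph{empirical strategies} are
\[
p(t)=\frac{p_0+m(t)}{1+t},\qquad q(t)=\frac{q_0+\ell(t)}{1+t}.
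\]
The \emph{scores} of the rows and columns are
\begin{equation}\label{e:scores}
U(t)=U(0)+A\ell(t),\qquad W(t)=W(0)+m(t)B,
\end{equation}
with $U(0)=Aq_0$ and $W(0)=p_0B$. Under FP the players use the \emph{leaders} $i(t)$ and $j(t)$, the strategies with the highest scores. This is the process of~\cite{OvS} with the clock shifted by one.

A tie for the lead is \emph{simple} if it involves just two strategies of one player and their scores have different derivatives. The leader then \emph{switches}. As long as there are only finitely many ties, all simple, the orbit is unique, and we say that FP is \emph{well defined}. A \emph{run} is a maximal interval on which one strategy leads, and a strategy is \emph{born} when it is first used. With $U^*=\max_iU_i$, the average payoff of player A is
\begin{equation}\label{e:payoff}
\Pi^A(t)=\frac1t\int_0^tA_{i(s)j(s)}\,ds=\frac{U^*(t)-U^*(0)}t ,
\end{equation}
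and similarly for $\Pi^B$. This is the `belief affirming' identity of~\cite{MSS,OvS}. We also recall that FP is unchanged if constants are added to the columns of $A$ or to the rows of $B$; these operations are \emph{linear equivalences}.

In a \emph{Poisson game} the initial scores of the rows and of the columns are the points of two independent Poisson processes. All $A_{ij},B_{ij}$ are independent standard normal variables, and the scores evolve by~\eqref{e:scores}. We use the Mecke formula~\cite{LP}: if $\omega$ is a Poisson process with intensity $\mu$, then $\EE\sum_xf(x,\omega\setminus x)=\int\EE f(x,\omega)\,\mu^k(dx)$, where the sum is over $k$-tuples of distinct points.

The \emph{mark} of a row at time $t$ consists of its initial score and its entries $A_{ij}$ with $\ell_j(t)>0$, and similarly for columns. The \emph{history} is the list of strategies used so far, with their marks. A mark is \emph{crossing} if a strategy with this mark would at some time have been above the leader. A given history occurs exactly when its strategies are present and no other strategy has a crossing mark. By the Mecke formula its density is therefore
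\begin{equation}\label{e:lik}
\Big(\prod\text{intensities of its marks}\Big)\cdot\exp(-\text{mass of the crossing marks}).
\end{equation}
The same description gives the \emph{exploration property}. Given the history up to a stopping time, the marks of the unused rows and columns form independent Poisson processes, with the original intensities except that crossing marks are removed. Entries that belong to no mark remain independent and standard normal.

By a \emph{path} we mean a continuous function $x(t)\in\mathbb R^d$ with $x(0)=0$ and non-decreasing coordinates. We call $\|x(t)\|^2$ its \emph{variance}.

\begin{lemma}\label{l:gauss}
Let $x$ be a path, $g$ a standard normal vector and $Z(t)=g\cdot x(t)-\frac12\|x(t)\|^2$. Let $\mu=e^{-u}\phi(g)\,du\,dg$.
\begin{enumerate}
\item[(a)] The probability that $g\cdot x(t)$ ever exceeds a given function of $t$ is at most the same probability for Brownian motion at time $\|x(t)\|^2$. In particular, it reaches $d>0$ at variance at most $V$ with probability at most $e^{-d^2/2V}$.
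\item[(b)] $Z$ reaches $d$ with probability at most $e^{-d}$. It is at or above $d$ at some variance $\ge V$ with probability at most $e^{-d/2-V/8}$, and at some variance $\le V$ with probability at most $e^{-2d+V}$.
\item[(c)] The set where $u+Z\ge-y$ at some variance $\le V$ has $\mu$-mass at most $e^y(2+V)$.
\item[(d)] Let $x^-$ be a second path. Let $\eta$ be the restriction of $\mu$ to the set where $u-g\cdot x^-(t)-\frac12\|x^-(t)\|^2\ge-y$ for some $t$. Then
\[
\int e^{(u+Z(t))/2}\,d\eta\le4e^{y/2-\|x(t)\|^2/8},
\]
and the set where $u+Z\ge-y$ at some variance $\ge V$ has $\eta$-mass at most $4e^{y-V/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\le t$ we have $x(s)\cdot x(t)\ge\|x(s)\|^2$. So $g\cdot x$ has the same variances as the time-changed Brownian motion and larger covariances, and (a) is Slepian's inequality~\cite{Sl}. Brownian motion with drift $-\lambda/2$ reaches $d$ with probability at most $e^{-\lambda d}$; the choices $\lambda=1,\frac12,2$ give (b). Integrating the first and third bounds in $u$ gives (c).

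In (d), for fixed $u$, the defining event is decreasing in $g$ and has probability at most $\min(1,e^{u+y})$, whereas $Z$ is increasing in $g$. Increasing and decreasing functions of independent variables are negatively correlated (Harris's inequality). It remains to use $\EE e^{Z(t)/2}=e^{-\|x(t)\|^2/8}$, part (b), and $\int e^{-u/2}\min(1,e^{u+y})\,du=4e^{y/2}$.
\end{proof}

\section{FP vs.\ Nash equilibrium in a random game}\label{s:main}

In this section $A$ and $B$ are independent $n\times n$ matrices of independent standard normal variables. `With high probability' means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{t:main}
There are absolute constants $0<c<C$ with the following property. Fix $K\ge1$ and put $T=\exp(\log^Kn)$. Let $p_0,q_0$ be chosen independently of the game, with $\frac12\le\|p_0\|/\|q_0\|\le2$. With high probability FP is well defined on $[0,T]$ and uses at most $\log^{K+2}n$ strategies, and for all $t$ with $1+\|q_0\|\log n\le t\le T$,
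\begin{gather}
c\le\Pi^A(t)\le C,\qquad c\le\Pi^B(t)\le C,\label{e:main}\\
\max_i\,(Aq(t))_i-p(t)Aq(t)\ge c,\qquad\max_j\,(p(t)B)_j-p(t)Bq(t)\ge c.\label{e:gap}
\end{gather}
\end{theorem}

\begin{remark}
The hypothesis covers pure initial strategies. It also covers the barycentres and, with high probability, initial strategies drawn uniformly from the simplices; in these two cases the conclusion holds from $t=2$ on. The relation between $A$ and $B$ matters, since for $B=-A$ the two payoffs add up to zero.
\end{remark}

The theorem is proved in Sections~\ref{s:inv}--\ref{s:proof}. To compare it with equilibrium payoffs we use a first moment computation of the kind made in~\cite{BW,MB}.

\begin{proposition}\label{p:nash}
With high probability, every Nash equilibrium with supports of size $k$ pays each player at most $Ck^{-1/2}\log^{3/2}n$. If $k\le\log n$, it pays each player at least $k^{-1/2}\log^{1/2}n$.
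\end{proposition}

\begin{proof}
Almost surely the two supports of an equilibrium have equal size. Fix supports of size $k$, and subtract from the corresponding submatrix of $A$ its vector $\bar a$ of column means. The kernel of the result is spanned by a uniformly distributed unit vector $e$, independent of $\bar a$. An equilibrium with these supports must have $q=e/\|e\|_1$, for a suitable choice of sign. It pays player A the amount $X/\|e\|_1$, where $X=\bar a\cdot e$ is normal with variance $1/k$ and independent of $e$. The other rows do no better with probability $\Phi(X)^{n-k}$.

Put $\Theta_k=\binom nk\EE\,\Phi(X)^{n-k}$. As $A$ and $B$ are independent, the expected number of equilibria of size $k$ with $(X,e)$ in a set $\mathcal E$ is at most $\Theta_k\binom nk\EE[\Phi(X)^{n-k};\mathcal E]$. The event $|X|>3\sqrt{\log n}$ contributes at most $2n^{-3k}$ to $\Theta_k$. On its complement we use $e^{-x^2/2}\le C(1+|x|)\bar\Phi(x)$ and $\binom nk\bar\Phi^k\Phi^{n-k}\le1$. This gives $\Theta_k^2\le(C\log n)^{k+1}$, and shows that with high probability $X\le3\sqrt{\log n}$ in all equilibria.

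Comparing the volumes of the unit balls of the two norms gives $\PP(\|e\|_1\le\sqrt k/\lambda)\le(C/\lambda)^k$. Take for $\lambda$ a large multiple of $\log n$ and sum over $k\ge\log n$. Then with high probability $\|e\|_1\ge\sqrt k/\lambda$ in all equilibria, the case $k<\log n$ being trivial. This proves the upper bound. For the lower bound, $\|e\|_1\le\sqrt k$, and the expected number of equilibria with $k\le\log n$ and $X\le\sqrt{\log n}$ is at most $\sum_{k\le\log n}n^{2k}\exp(-n^{1/3})$.
\end{proof}

So at all times covered by Theorem~\ref{t:main}, FP Pareto dominates every equilibrium with $k\ge C'\log^3n$, and is Pareto dominated by every equilibrium with $k\le c'\log n$. The expected number of equilibria grows exponentially in $n$~\cite{MB}, and our bound on $\Theta_k$ shows that sizes $k\le n/\log n$ contribute only $e^{o(n)}$ to it. In this sense FP beats almost all equilibria, by a factor of at least $n^{1/2-o(1)}$.

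The games of~\cite{OvS} have a completely mixed equilibrium. This is a rare event, but the theorem survives conditioning on it.

\begin{corollary}\label{c:mixed}
Condition the game on having a completely mixed Nash equilibrium, and let $p_0,q_0$ be pure. Then the conclusion of Theorem~\ref{t:main} still holds. In particular, with high probability FP Pareto dominates the completely mixed equilibrium at all times $t\in[1+\log n,T]$.
\end{corollary}

\begin{proof}
Project the columns of $A$ orthogonally to $(1,\dots,1)$, obtaining $n$ independent standard normal vectors in dimension $n-1$. Do the same with the rows of $B$. The conditioning event $\mathcal C$ says that in both families the unique linear relation has coefficients of one sign. By sign symmetry, $\PP(\mathcal C)=4^{1-n}$.

In the unconditioned game, reveal a column of $A$ or a row of $B$ when FP first needs it. With high probability only $k\le1+\log^{K+2}n$ columns are revealed up to time $T$, and the Gram matrix of their projections, divided by $n$, is entrywise within $n^{-1/3}$ of the identity. Their cone then occupies a fraction $(1+o(1))2^{-k}$ of the directions in their span. Modulo this span the other $n-k$ vectors have a unique relation, which is positive with probability $2^{1-n+k}$. The corresponding combination is an isotropic vector in the span, and it must lie in the negative of the cone. The same applies to $B$.

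Thus, on an event of probability $1-o(1)$, the probability of $\mathcal C$ given the revealed data is $(1+o(1))\PP(\mathcal C)$. The conclusion of Theorem~\ref{t:main} depends only on these data, so it keeps probability $1-o(1)$ given $\mathcal C$. Finally, the column means of $A$ and the row means of $B$ are independent of the projections. Hence the equilibrium payoffs are conditionally centred normal variables of variance at most $1/n$.
\end{proof}

\section{An invariant measure for FP}\label{s:inv}

Near their maximum, the scores of a large game resemble a Poisson process with exponential intensity. For $\alpha,\beta>0$, the \emph{stationary game} is the Poisson game in which the numbers $\alpha U_i(0)$ and $\beta W_j(0)$ have intensity $e^{-u}du$. Define \emph{heights} $u_i,w_j$ and \emph{slopes} $a_{ij},b_{ij}$ by
\begin{equation}\label{e:coord}
\begin{aligned}
u_i&=\alpha U_i-\tfrac12\alpha^2\|\ell\|^2,&\qquad a_{ij}&=A_{ij}-\alpha\ell_j,\\
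w_j&=\beta W_j-\tfrac12\beta^2\|m\|^2,& b_{ij}&=B_{ij}-\beta m_i .
\end{aligned}
\end{equation}
At every time the game $(a,b)$ is linearly equivalent to $(A,B)$. We call $(u,w,a,b)$ the \emph{state}, and $u^*=\max_iu_i$, $w^*=\max_jw_j$ the \emph{fronts}. While $(i,j)$ is played,
\begin{equation}\label{e:flow}
\dot u_k=\alpha a_{kj},\qquad\dot a_{kj}=-\alpha,\qquad\dot w_l=\beta b_{il},\qquad\dot b_{il}=-\beta
\end{equation}
for all rows $k$ and columns $l$, and the other slopes are constant. For any two times, in either order,
\begin{equation}\label{e:two}
u_k(t)=u_k(s)+\alpha\,a_k(s)\cdot(\ell(t)-\ell(s))-\tfrac12\alpha^2\|\ell(t)-\ell(s)\|^2,
\end{equation}
and similarly for columns. This is how Lemma~\ref{l:gauss} will be applied.

\begin{theorem}\label{t:inv}
In the stationary game, FP is almost surely well defined for all positive and negative times, and the law of the state does not depend on time. The expected number of switches per unit time is at most $C(\alpha+\beta)$, with $C$ absolute.
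\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, the initial slopes are almost surely $O((1+|u_i|+|w_j|)^{1/2})$, so only finitely many strategies compete during any bounded run. Reversing time in~\eqref{e:flow} amounts to changing the signs of all slopes. Hence the time-$t$ map $\Psi_t$ is injective on the set $\Omega_t$ where FP is well defined up to time $t$.

Consider first a game with finitely many strategies. The vector field~\eqref{e:flow} has zero divergence. Its normal component is continuous across a surface $\{u_i=u_{i'}\}$, because a switch of rows changes only $\dot w$ and $\dot b$, and likewise for columns. So the flow preserves volume. It also conserves
\[
\sum_ku_k+\sum_lw_l+\frac12\sum_{k,l}\big(a_{kl}^2+b_{kl}^2\big).
\]
It therefore preserves the product of the intensities and the normal densities.

In the infinite game, apply the Mecke formula to the finite set of strategies used in $[0,t]$. Their heights and mutual slopes follow the finite flow, and determine $\ell=\ell(t)$ and $m=m(t)$. Given these data, the height of an unused row and its slopes against the used columns are moved by the fixed map
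\begin{equation}\label{e:shift}
(u,a)\mapsto\big(u+\alpha\,a\cdot\ell-\tfrac12\alpha^2\|\ell\|^2,\ a-\alpha\ell\big),
\end{equation}
which preserves $e^{-u}\phi(a)\,du\,da$. The same holds for unused columns, and nothing else moves. Changing variables and summing over the numbers of used rows and columns, we get for $F\ge0$
\begin{equation}\label{e:sub}
\EE[F\circ\Psi_t;\Omega_t]=\EE[F;\Psi_t\Omega_t]\le\EE F .
\end{equation}

It remains to see that $\PP(\Omega_t)=1$. Let $a^*$ be the slope of the initial leading row against the initial leading column. If this column is played for a time $\delta$, the expected number of overtaking rows is $\EE\,e^{-u^*}(e^{\alpha\delta(g-a^*)}-1)_+$, with $g$ standard normal. So for small $\delta$ a tie occurs in $[0,\delta]$ with probability at most $C(\alpha+\beta)\delta$. The first tie is almost surely simple. By~\eqref{e:sub} at rational times, so is every tie reached after finitely many switches. By~\eqref{e:sub} on a grid of mesh $\delta\to0$ and Fatou's lemma, the expected number of such switches in $[0,t]$ is at most $C(\alpha+\beta)t$. Hence they do not accumulate.
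\end{proof}

By stationarity we may \emph{restart} the history at any fixed time, taking the state at that time as the initial data and regarding all strategies as unused.

\section{Typical orbits of the stationary game}\label{s:reg}

We rescale time so that $\beta=1$, and assume $0<\alpha\le\alpha_0$ for a fixed $\alpha_0\ge1$. For a large parameter $h$ put
\begin{equation}\label{e:par}
H=e^{\kappa h^2},\qquad z=Mh^2,\qquad y=2\log z .
\end{equation}
Here $\kappa$ is a sufficiently large constant depending on $\alpha_0$, and $M\ge100\kappa$ is fixed. From now on $c,C$ depend only on $\alpha_0$. The symbols $O$ and $o$ refer to $h\to\infty$ and may depend on $M$ as well. Powers of $z$ are negligible compared with $H$, and $H\le e^{z/100}$.

A strategy is \emph{recent} at time $s$ if it was used during $[s-z^5,s)$. The time $s$ is \emph{obstructed} if some recent column has slope at least $h$ against the leading row. A \emph{launch} is the birth of a column at an unobstructed time $s\ge z^5$, at height at most $h^2$, with slope in $[2h+1,3h-1]$ against the leading row. Launches will be the opportunities for FP to forget its past.

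\begin{definition}
A history on $[0,2H]$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Both fronts stay in $[1-y,2z-1]$. In any interval of length $t\ge1$ at most $z^3t$ strategies are used.
\item[(R2)] No column is used at two times $t_1<t_2$, and not in between, with $\|m(t_2)-m(t_1)\|^2\ge100z$. The same holds for rows, with $\alpha^2\|\ell(t_2)-\ell(t_1)\|^2$.
\item[(R3)] Every interval of length $e^{5h^2}$ contains a launch.
\end{itemize}
\end{definition}

By (R1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:var}
\|\ell(t)-\ell(s)\|^2,\ \|m(t)-m(s)\|^2\ \ge\ (t-s)/z^3\qquad\text{for }t-s\ge1 .
\end{equation}
So a used column that ceases to be recent is not used again. If $\alpha\ge1/\alpha_0$, the same is true of rows.

\begin{proposition}\label{p:reg}
With probability at least $1-e^{-z/2}$, the history of the stationary game is regular and, throughout $[0,2H]$,
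\begin{equation}\label{e:state}
|b_{i(t)j(t)}(t)|\le4z,\qquad\sum_ie^{2(u_i(t)-u^*(t))}\le z^2 .
\end{equation}
\end{proposition}

\begin{proof}
We discard $O(zH)$ events, each of probability $O(e^{-z})$.

\emph{Step 1: (R1) and~\eqref{e:state}.} At a fixed time the following hold with probability $1-O(e^{-z})$:
\begin{itemize}
\item both fronts lie in $[-\log z,z]$;
\item for each integer $k\ge0$, at most $10ze^k$ strategies of each player lie above $-\log z-k$;
\item $|a_{ij}|,|b_{ij}|\le z+|u_i|+|w_j|$ for all $i,j$.
\end{itemize}
Require this on a grid of mesh $1/(20\alpha_0z)$. Within one step, as long as the leaders are strategies that began the step above $-\log z-1$, a strategy that began at height $u$ moves by at most $(2z+1+|u|)/(20z)$. So no other strategy can take the lead, and $O(z)$ strategies are used in each step. The same displacement bound gives the remaining claims.

\emph{Step 2: (R2).} Suppose a column violates (R2), and take an integer $s\in(t_1,t_1+1]$. Removing the column from the state at time $s$ does not change the play on $(t_1,t_2)$. The column is above $-y$ at a time before $s$, and again after $s$ at variance at least $80z$. By the Mecke formula at time $s$, \eqref{e:two} and Lemma~\ref{l:gauss}(d), the expected number of such columns is at most $4e^{y-10z}$. Rows are treated in the same way.

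\emph{Step 3: columns are born often.} Let $s\ge z^5$ be an integer. We show that some column which is not recent at $s$ is used during $I=[s,s+z^{18}]$. By (R2) it is then born in $I$.

Restart the history at $s-z^5$. Let $J$ be the set of columns recent at $s$, and $k=|J|$. For rows that are not recent put $\xi_i=k^{-1/2}\sum_{j\in J}b_{ij}(s)$. By the exploration property these are independent standard normal variables, independent of the remaining data, on which we condition. If only the columns in $J$ are allowed after time $s$, the play does not depend on $\xi$, by linear equivalence. Let $\tilde m$ record the times in $I$ which this restricted play spends on the rows that were not recent at $s$. Put $g=\xi\cdot\tilde m/\|\tilde m\|$, and condition also on the part of $\xi$ orthogonal to $\tilde m$.

Let $E$ be the event that the true play uses only columns of $J$ during $I$, that $\|\tilde m\|\ge4z\sqrt k$, and that $w^*(s+z^{18})\ge-y$. Increasing $g$ raises all columns of $J$ equally and moves nothing else. So $E$ is empty or is a half-line $g\ge g_0$, possibly with $g_0=-\infty$. Increasing $g$ by one raises the final front by $\|\tilde m\|/\sqrt k\ge4z$. Since $\bar\Phi(g_0+1)\ge c\,\bar\Phi(g_0)^2$, Jensen's inequality and stationarity give
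\[
\PP(E)^2\le C\,\PP\big(w^*(s+z^{18})\ge3z\big)\le Ce^{-3z}.
\]
Now suppose that the bounds of Step 1 hold and only $J$ is used during $I$. No pair $(i,j)$ is played for longer than $8z$, because $b_{ij}$ decreases at unit rate while $i$ is played and lies in $[-4z,4z]$ while $(i,j)$ is. There are at most $z^{16}$ recent pairs. Hence $\|\tilde m\|_1\ge z^{18}/2$, and $\|\tilde m\|^2\ge z^{15}/4\ge16z^2k$. So $E$ occurs.

\emph{Step 4: few times are obstructed.} By the exploration property, columns with slope $b$ against the leading row are born at rate
\begin{equation}\label{e:rate}
e^{-w^*}\phi(b)\,(b-\dot w^*)_+\,\pi(b)\,db .
\end{equation}
Here $\pi(b)$ is the probability, over its slopes against the other used rows, that such a column has not crossed before. By~\eqref{e:two}, $\pi$ is non-decreasing. Under the bounds of Step 1 the total rate is at most $z^4$.

Take an interval of length $z^{24}$ and restart the history $z^5$ time units before it. Stop if (R1) or the first bound in~\eqref{e:state} fails, so that at most $z^{28}$ strategies are used. Let $\Sigma$ be the sum of $(b_{ij}-h)_+$ over all pairs of used strategies, each term evaluated at the later of the two births. The obstructed time in the interval is at most $\Sigma$, again because $b_{ij}$ decreases at unit rate while $i$ is played.

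A standard normal $g$ satisfies $\EE e^{2(g-h)_+}\le1+e^{-h^2/2}$. The slopes $b_{ij}$ of a newborn row are standard normal, so its birth multiplies $e^\Sigma$ by a factor of conditional mean at most $(1+e^{-h^2/2})^{z^{28}}$. Columns whose slopes against the used rows form the vector $\mathbf b$ are born at rate at most $e^y(|\mathbf b_{i(t)}|+4z)\phi(\mathbf b)\,d\mathbf b$. By the Cauchy--Schwarz inequality, they increase $e^\Sigma$ at a mean relative rate of at most $z^Ce^{-h^2/4}$. Thus $\EE e^\Sigma\le2$, and we may assume $\Sigma\le z$.

\emph{Step 5: (R3).} Return to the history started at time $0$, and take an interval of length $L=\frac12e^{5h^2}$ starting at an integer time after $z^5$. By Step 3 it contains at least $L/(2z^{18})$ column births. For a counting process $N$ with integrated rate $R$, the process $2^Ne^{-R}$ is a supermartingale. So we may assume that the integral of~\eqref{e:rate} over the interval is at least $L/(4z^{18})$.

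Obstructed times contribute at most $2Lz^{-19}$ to this integral, by Step 4. Births with $w^*>h^2$ or $b>2h$ contribute at most $Lz^Ce^{-h^2}$. At the remaining times $-4z\le\dot w^*<h$. There the rate of births with $b\le2h$ is at most $5z\,e^{-w^*}\pi(2h)$, while the rate of launches is at least $\phi(3h)e^{-w^*}\pi(2h)$. So the integrated rate of launches is at least $L\phi(3h)z^{-20}\ge z$. The probability that this happens and no launch occurs is at most $e^{-z}$.
\end{proof}

\section{FP forgets its past}\label{s:ren}

We keep the parameters~\eqref{e:par}. The next definition describes the situation at a launch, in a form that will apply to large finite games too. Time is counted from the launch, and heights and slopes evolve by~\eqref{e:flow} with $\beta=1$.

\begin{definition}
A \emph{launch state} consists of:
\begin{itemize}
\item a leading row $i_0$ at height $u_0$ and a leading column $j_0$ at height $w_0$;
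\item finitely many \emph{spent} strategies;
\item at most $e^z$ \emph{dormant} strategies, which start below the leaders and move like the others, but may not be played;
\item independent Poisson processes of \emph{fresh} rows, described by their height $u$, and \emph{fresh} columns, described by their height $w$ and their slope $b$ against $i_0$.
\end{itemize}
The slopes $a_{ij}$ with $j=j_0$ or $j$ fresh, and $b_{ij}$ with $i$ fresh, are independent and standard normal. Moreover:
\begin{itemize}
\item[(L1)] $u_0\in[\frac12-y,2z]$, $w_0\in[\frac12-y,2h^2]$ and $b_{i_0j_0}\in[2h,3h]$. There are at most $z^8$ spent columns, and they have $b_{i_0j}<2h$. The spent rows satisfy $\sum e^{2(u_i-u_0)}\le z^8$.
\item[(L2)] The fresh intensities are at most $\mu_A=e^{-u}du$ and $\mu_B=e^{-w}\phi(b)\,dw\,db$. On the box $|u|,|w|\le H^3$, $|b|\le H^2$, the missing intensities are at most $H^{-3}\mu_A+\eta_A$ and $H^{-3}\mu_B+\eta_B$, where
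\[
\int e^{u/2}d\eta_A\le z^2,\qquad\int e^{(w+bt-t^2/2)/2}\,d\eta_B\le z^2e^{-t^2/8}\quad(t\ge0).
\]
\end{itemize}
\end{definition}

To \emph{complete} the fresh processes means to add independent Poisson processes with the missing intensities. This hardly matters, for the following reason.

\begin{lemma}\label{l:missing}
Fix a play of duration at most $3H$ and a time $\tau\ge h$. Suppose that it uses $j_0$ during $[0,h]$, that it uses $i_0$ exactly during $[0,\tau]$, and that all other strategies in it are fresh. Then the added columns that reach $-y$ after time $h$, and the added rows that reach $-y$ after time $\tau$, have total mass $o(1)$.
\end{lemma}

\begin{proof}
The variance is at most $CH^2$. So the terms $H^{-3}\mu$ contribute $O(z^2/H)$, by Lemma~\ref{l:gauss}(c). Heights below $-H^3$ contribute $O(e^{-H^3/2})$, by Lemma~\ref{l:gauss}(b), and the rest of the complement of the box has total mass $o(1)$. By the same lemma $\eta_A$ contributes at most $z^2e^{y/2-\alpha^2h^2/8}$, and $\eta_B$ contributes at most $z^2e^{y/2-\tau^2/8}$ after time $\tau$. A parabola $w+bt-t^2/2$ that reaches $-y$ after time $h$ exceeds $-y-1$ at one of the times $h,h+1,\dots$. So $\eta_B$ contributes $O(z^3e^{-h^2/8})$ during $[h,\tau]$.
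\end{proof}

The bound for $\eta_A$ in this proof needs $\alpha$ bounded below, so the assertion about rows is made, and used, only for $\alpha\ge1/\alpha_0$. The assertion about columns holds for all $\alpha\le\alpha_0$.

\begin{lemma}\label{l:col}
There is an absolute constant $\gamma>0$ with the following property. In a launch state, let $i_0$ be played regardless of its height, and let the columns follow FP. Fix $\tau$ with $h^{3/2}\le\tau=O(h^2)$. With probability $1-o(1)$, the column $j_0$ leads until a time $t_0\in[3h,7h]$. During $[t_0,\tau]$ the leader is the highest column of the completed fresh process, the front lies in $[1-y,h^{1/4}]$, and runs last at most $h^{1/4}$. At most $z^4$ columns are used, and
\[
\|\ell(\tau)\|^2=t_0^2+\gamma\tau+o(h^2).
\]
\end{lemma}

\begin{proof}
The heights are parabolas $w+bt-t^2/2$, whose differences are linear. So each column has at most one run, and spent columns never overtake $j_0$.

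The apexes $(b,x)=(b,w+b^2/2)$ of the completed process have intensity $(2\pi)^{-1/2}e^{-x}\,db\,dx$. Its upper envelope is therefore stationary and ergodic. On a unit interval the envelope exceeds $\lambda$ with probability at most $3e^{-\lambda}$, and goes below $-\lambda$ with probability at most $\exp(-e^\lambda/5)$. During a run of length $r$ it varies by at least $r^2/8$. This gives the bounds on heights and runs, and shows that the length $R(t)$ of the run containing $t$ has a finite mean $\gamma$. The expected number of parabolas reaching $-y$ during $[0,\tau]$ is $O(z^2\tau)$. Up to boundary terms the sum of the squared run lengths is $\int_0^\tau R$, and the ergodic theorem applies to this integral.

The height of $j_0$ is at least $h^2$ on $[h,3h]$ and at most $-h^2$ from time $7h$ on. It leads at times $0$ and $h$, hence also in between. After time $h$ no added column leads, by Lemma~\ref{l:missing}.
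\end{proof}

As a first consequence, columns have short lives. It is important that the bound is uniform as $\alpha\to0$.

\begin{proposition}\label{p:mom}
In the stationary game with $\beta=1$ and $0<\alpha\le\alpha_0$, we have $\EE\|\ell(t)\|^2\le Ct$ for all $t\ge0$.
\end{proposition}

\begin{proof}
We first claim that in a launch state, with probability at least $e^{-Ch^2}$, the row $i_0$ leads throughout $[0,h^{3/2}]$ and no spent column is used. Condition on a column path as in Lemma~\ref{l:col}, so that $\|\ell\|^2\le50h^2$. Put $\lambda=50\alpha_0$ and require $a_{i_0j_0}(0)\ge\lambda h$, which has probability at least $e^{-Ch^2}$. By Lemma~\ref{l:gauss}(a), we then have $a_{i_0}(0)\cdot\ell(t)\ge2\lambda h^2$ on $[t_0,h^{3/2}]$ with conditional probability $1-o(1)$. A row that starts a distance $d$ below $i_0$ overtakes this bound with probability at most
\[
\exp\Big(-\frac{(d/\alpha+2\lambda h^2)^2}{100h^2}\Big)\le e^{-2d-h^2}.
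\]
By (L1) and (L2), the sum over all rows is $o(1)$. On $[0,t_0]$ differences of heights are linear, so nothing more has to be checked, and the claim follows.

Now consider a launch in the stationary game. Suppose that (R1) has held so far, and that the second bound in~\eqref{e:state} holds for the used rows. Apart from the leaders, declare all used rows and all recent columns spent, and the other used columns dormant. By the exploration property and Lemma~\ref{l:gauss}(d) this is a launch state, the missing marks being the crossing ones. In a regular history the dormant columns are indeed not used.

Try the event of the claim at successive launches, starting each attempt after the previous one has ended. A regular history allows $He^{-6h^2}$ attempts before time $H/2$. For large $\kappa$, the probability that so many attempts are made and all fail is at most $e^{-z}$. During a successful attempt the column $j(0)$ is not used, while $m$ gains variance $h^3\ge100z$. By (R2) it is not used again. Hence $\PP(j(0)=j(H))\le2e^{-z/2}\le H^{-2}$, and this holds for every sufficiently large real $H$. By stationarity,
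\[
\EE\|\ell(t)\|^2=\int_0^t\!\!\int_0^t\PP\big(j(s)=j(s')\big)\,ds\,ds'\le Ct.\qedhere
\]
\end{proof}

The second consequence is that a launch can lead to a new start with almost the stationary law.

\begin{proposition}\label{p:ren}
Consider a launch state with $\alpha\ge1/\alpha_0$ and at most $z^8$ spent rows. There is an event, called \emph{success}, which is determined by the history up to time $z^{10}$ and an independent uniform variable. It has probability at least $e^{-Ch^2}$ and the following properties.
\begin{enumerate}
\item[(i)] On success, $i_0$ leads until a time $\tau\le z^2$. During $[0,\tau]$ both fronts lie in $[\frac12-y,z^2]$, and at most $z^4$ columns are used, none of them spent.
\item[(ii)] Given success, all of the following hold with probability $1-O(e^{-z/2})$. The history restarted at $\tau$ is regular, and uses neither $i_0$, nor $j_0$, nor a spent strategy. Columns born in it after time $\tau+z^5$ were not used before $\tau$. A dormant strategy that stays below the leader until time $z^{10}$ does so until $\tau+2H$.
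\item[(iii)] Given success, the law of the restarted history, restricted to the event in \textup{(ii)}, is at most $4$ times the law of the history of the stationary game.
\end{enumerate}
\end{proposition}

\begin{proof}
The idea is to let $j_0$ lift the row $i_0$ above the spent rows, and to have $i_0$ fall back through the fresh rows at a prescribed time. Define $\tau_0$ by $\alpha^2\gamma\tau_0/2=u_0+3h^2$, so that $ch^2\le\tau_0=O(h^2)$. Choose $\tau$ uniformly in $[\tau_0,\tau_0+1]$.

\emph{Step 1: guided play.} Ignore the spent strategies and play $i_0$ during $[0,\tau]$. Play $j_0$ during $[0,h]$, and the highest among $j_0$ and the fresh columns during $[h,\tau]$. At time $\tau$ remove $i_0$ and $j_0$, and let FP run among the fresh strategies for time $2H$. This \emph{guided play} does not depend on the slopes $a_{i_0j}$.

If the fresh processes are completed, their state at time $\tau$ has exactly the stationary law. Indeed, the columns are moved by a fixed map of the form~\eqref{e:shift}, and given the columns, so are the rows.

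Stop the guided play if the column front after time $h$, or the row front after time $\tau$, is at or below $-y$. By Lemma~\ref{l:missing}, completion changes a given stopped history with conditional probability $o(1)$. Hence the two versions agree with probability $1-o(1)$, and
\begin{equation}\label{e:dom}
\PP(\mathcal E)\le2\,\PP_{\rm completed}(\mathcal E)\qquad\text{for all sets $\mathcal E$ of stopped histories.}
\end{equation}
Applied to histories cut off after a given number of ties, this also shows that the guided play is well defined until it is stopped.

\emph{Step 2: a new law for the row $i_0$.} Write $a_j=a_{i_0j}(0)$ and $v(t)=\alpha^2\|\ell(t)\|^2$. Along the guided play,
\[
u_{i_0}(t)=u_0+\alpha\,a\cdot\ell(t)-v(t)/2 .
\]
Let $j_1$ be the column played just before $\tau$, and let $g_j$, $j\ne j_0$, be independent standard normal variables. Put $a_{j_1}=g_{j_1}-h$, and $a_j=g_j$ for the other fresh columns. Then choose $a_{j_0}$ so that $u_{i_0}(\tau)$ equals the height of the highest fresh row at time $\tau$. Leave everything else unchanged. This defines a joint law $Q$ of $\tau$ and the game.

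Let $G$ be the event that true FP behaves as follows:
\begin{itemize}
\item $j_0$ is first overtaken at a time $t_0\in[3h,7h]$;
\item $i_0$ is first overtaken at a time $\tau'\in[\tau_0,\tau_0+1]$, with relative speed $\nu\ge1$;
\item neither of them leads again, and no spent strategy leads, up to time $z^{10}$;
\item the bounds in (i) hold on $[0,\tau']$, and $|a_{j_0}|\le C_1h$ and $a_{j(\tau')}\ge-2h$.
\end{itemize}
Here $C_1$ is a large constant depending on $\alpha_0$. Put $G'=G\cap\{\tau'=\tau\}$.

\emph{Step 3: $Q(G')=1-o(1)$.} Each assertion in this step holds with probability $1-o(1)$. The guided play agrees with its completed version, satisfies Lemma~\ref{l:col}, and is regular after $\tau$. Since $v(\tau)=O(h^2)$, Lemma~\ref{l:gauss}(c) shows that the fresh rows stay below $h^{1/4}$ up to time $\tau$. Put $\delta=h^{-1/2}$. The laws of the fresh rows and columns at time $\tau$ do not depend on $h$. Hence throughout $[\tau-\delta,\tau+\delta]$ the column $j_1$ is played and a single row $i_1$ is the highest fresh row, with $|a_{i_1j_1}(\tau)|\le h^{1/4}$. Condition on such a guided play.

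By Lemma~\ref{l:gauss}(a), the terms $\alpha g\cdot(\ell(t)-\ell(t_0))$, and $\alpha a_i(0)\cdot\ell(t)$ for all spent rows $i$, are at most $h^{3/2}$ in absolute value on $[t_0,\tau]$. Also $h\ell_{j_1}(\tau)\le h^{5/4}$. It follows that $u_{i_0}(\tau)-u_{i_0}(t_0)=-\alpha^2\gamma\tau/2+o(h^2)$. Since $|u_{i_0}(\tau)|\le h^{1/4}$, we get
\[
u_{i_0}(t_0)=u_0+3h^2+o(h^2),\qquad\alpha a_{j_0}t_0=3h^2+\tfrac12\alpha^2t_0^2+o(h^2).
\]
In particular $0<a_{j_0}\le C_1h$.

On $[t_0,\tau]$ we have $u_{i_0}\ge u_0+2h^2-v/2$, while the spent rows are below $u_0+h^{3/2}-v/2$. So they stay below $i_0$, and are below $-h^2$ at time $\tau$. At that time $j_0$ and the spent columns are below $-ch^4$. By Lemma~\ref{l:gauss}(b), none of these $O(z^8)$ strategies comes back to $-y$.

Next we compare $i_0$ with the fresh rows. Apply Lemma~\ref{l:gauss}(b) backwards and forwards from $\tau$, using $|v(t)-v(\tau)|\ge\alpha^2\|\ell(t)-\ell(\tau)\|^2$. This gives
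\begin{align*}
u_{i_0}(t)&\ge u_{i_0}(\tau)+\alpha h\delta-h^{1/4}>h^{1/4}&&\text{for }t_0\le t\le\tau-\delta,\\
u_{i_0}(t)&\le u_{i_0}(\tau)-\alpha h\delta+h^{1/4}<-y&&\text{for }t\ge\tau+\delta.
\end{align*}
On $[\tau-\delta,\tau+\delta]$ the difference $u_{i_0}-u_{i_1}$ is linear, vanishes at $\tau$, and has derivative at most $-\alpha h/2$. Finally, $i_0$ is the highest row at times $0$ and $t_0$, hence in between. So true FP follows the guided play. The bounds in (i) follow from these estimates and the concavity of $u_{i_0}$ and $w_{j_0}$ on $[0,t_0]$. Thus $G'$ holds.

\emph{Step 4: change of measure.} Fix all variables except $\tau$ and $a_{j_0}$. Step 2 makes $a_{j_0}$ a function of $\tau$. On $G'$ this function is injective, because the game determines $\tau'$, and its derivative is $\nu/(\alpha t_0)$. Therefore the law of the game under $Q(\,\cdot\cap G')$ has density
\[
D=\mathbf 1_G\,\frac{\alpha t_0}{\nu\,\phi(a_{j_0})}\exp\big(-ha_{j(\tau')}-h^2/2\big)\le e^{C_2h^2}
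\]
with respect to its original law, where $C_2$ depends only on $\alpha_0$. This density is determined by the history up to time $z^{10}$. Define success as the event that an independent uniform variable on $[0,1]$ is less than $e^{-C_2h^2}D$. It has probability $e^{-C_2h^2}Q(G')$, and given success the game has law $Q(\,\cdot\mid G')\le2Q$. Now (i) holds by definition, and (iii) follows from~\eqref{e:dom}.

\emph{Step 5: proof of \textup{(ii)}.} It suffices to bound the probabilities of failure under $Q(\,\cdot\cap G')$. Regularity follows from~\eqref{e:dom} and Proposition~\ref{p:reg}. For the claim on births, pass to the completed game and repeat Step 2 of that proposition at time $\tau$. The expected number of columns that are above $-y$ before $\tau$, and whose first use after $\tau$ comes at variance at least $z^2$, is at most $4e^{y-z^2/8}$.

It remains to exclude that a strategy which is not fresh reaches $-y$ after time $z^{10}$. Spent and dormant rows are below $z^2$ at time $0$. So is $i_0$ at time $t_0$, and so are the columns in question at time $\tau$. From these times on their increments are governed by standard normal slopes independent of the guided play, apart from the term $-h$ in $a_{j_1}$, which only helps. By~\eqref{e:var} the variance reaches $z^6$ before time $z^{10}$. Lemma~\ref{l:gauss}(b) bounds the total probability by $O(e^z)\exp(z^2-z^6/8)$.
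\end{proof}

\section{From the stationary game to finite games}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Until the last step we work in the Poisson game whose initial scores have intensities $n$ times the centred normal densities with variances $\|q_0\|^2$ and $\|p_0\|^2$. Put
\[
\sigma_A(t)^2=\|q_0\|^2+\|\ell(t)\|^2,\qquad\sigma_B(t)^2=\|p_0\|^2+\|m(t)\|^2,\qquad\rho=\sigma_B/\sigma_A .
\]
Define $\Lambda\sim\sqrt{2\log n}$ by $n\phi(\Lambda)=\Lambda$. An absolute constant $\alpha_0\ge4$ will be chosen in Step 3; it determines $\kappa$. Define $h$ by $H=\Lambda^{1/10}$, and take $M$ so large that $e^{z/4}\ge\log^{K+2}n$.

\emph{Step 1: local coordinates.} The \emph{coordinates at time $s$} are given by $\alpha=\Lambda/\sigma_A(s)$, $\beta=\Lambda/\sigma_B(s)$ and
\[
u_i(t)=\alpha U_i(t)-\tfrac12\big(\Lambda^2+\alpha^2\sigma_A(t)^2\big),\qquad a_{ij}(t)=A_{ij}-\alpha\ell_j(t),
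\]
and similarly for columns. They satisfy~\eqref{e:flow} and~\eqref{e:two}. We measure time in units of $1/\beta$, which turns $(\alpha,\beta)$ into $(\rho(s),1)$.

Let $J$ be a set of used columns, and $r=(\ell_j(s)/\sigma_A(s))_{j\in J}$. Before crossing marks are removed, the height of a row at time $s$ and its slopes against $J$ have intensity
\begin{equation}\label{e:int}
e^{-u}\phi(a)\cdot\frac1{\sqrt{1-\|r\|^2}}\exp\Big(-\frac{(u/\Lambda-r\cdot a)^2}{2(1-\|r\|^2)}\Big).
\end{equation}
This follows by completing the square, since $U_i(s)/\sigma_A(s)=\Lambda+u/\Lambda$ is standard normal and has correlation $r_j$ with $A_{ij}$. The same formula holds for columns.

We only compare coordinates at times $O(H)$ units apart, with $\rho\in[1/\alpha_0,\alpha_0]$, and when every strategy played in between has total usage $O(H)$. Then $\alpha'/\alpha=1+O(H^2/\Lambda^2)$, and
\[
u'=\frac{\alpha'}\alpha u+\Big(\frac{\alpha'}\alpha-1\Big)\frac{\Lambda^2-\alpha\alpha'\sigma_A(t)^2}2=\frac{\alpha'}\alpha u+O(H^4/\Lambda^2).
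\]
So heights of size at most $z^2$, and slopes against the strategies played, change by $o(1)$.

\emph{Step 2: blocks.} We construct times $0=s_0=\theta_0<s_1<\theta_1<\cdots$. For $k\ge1$, the time $s_k$ is a successful launch, and $\theta_k$ is the corresponding time $\tau$ of Proposition~\ref{p:ren}. Block $k$ is the interval $[s_k,s_{k+1}]$, described in the coordinates at $s_k$. We call it \emph{good} if:
\begin{itemize}
\item the history restarted at $\theta_k$ is regular, over its full duration $2H$;
\item this history uses no row used before $\theta_k$ and no column used before $s_k$;
\item columns born in it after time $\theta_k+z^5$ have never been used before.
\end{itemize}

From time $\theta_k+H$ on, we make attempts at the successive launches of the restarted history, each after the previous attempt has ended. At such a launch $s$ we pass to the coordinates at $s$. Apart from the leaders, we declare the recent strategies spent and all other used strategies dormant, and we apply Proposition~\ref{p:ren}. The first success defines $s_{k+1}$. In a good block no dormant strategy is used during an attempt, so the outcome of the attempt can be read off from the true history and the auxiliary uniform variable.

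We stop after $\lceil\log^{K+1}n\rceil$ blocks. We stop earlier if a violation of goodness is observed, if there is no success by time $\theta_k+H+H^{1/4}$, or if $\rho$ leaves $[1/\alpha_0,\alpha_0]$. Each block uses $O(z^3H)$ strategies. By~\eqref{e:int} and Lemma~\ref{l:gauss}(c), it adds mass $O(z^2H^2)$ to the crossing marks. Both totals are therefore at most $\log^{K+2}n\le e^z$.

We check that every attempt starts from a launch state. Condition (L1) follows from (R1), the definition of a launch and Step 1. The independence conditions are the exploration property. For (L2), use~\eqref{e:int} with $J=\emptyset$ for rows, and with the single row $i_0$ for columns, where $r=O(H/\Lambda)$. A shift of all column heights by $\frac12\log(1-r^2)=o(1)$ removes the factor $(1-r^2)^{-1/2}$. The exponential factor is at most $1$, and at least $1-H^{-3}$ on the box. It remains to bound the measures $\eta_A,\eta_B$ of crossing marks.

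Consider first the rows that cross during $[s_k,s]$ and the columns that cross during $[\theta_k,s]$. On these intervals the fronts are above $-y$, and the opposing strategies played were not used earlier. So~\eqref{e:int} applies to these opposing strategies with $\|r\|=O(H/\Lambda)$, and is at most $2e^{-u}\phi(a)$. Lemma~\ref{l:gauss}(d) gives the bounds in (L2) with $O(z)$ in place of $z^2$.

The rows that crossed before $s_k$ have mass at most $e^z$, and their heights at $s_k$ have intensity at most $2e^{-u}$. So the integral of $e^{u(s_k)/2}$ over them is at most $e^z+4$. Their entries in the columns played since $s_k$ are independent of that crossing. Passing to time $s$ therefore multiplies the integral by $e^{-V/8}$, where $V\ge cH/z^3$ by~\eqref{e:var}, which makes it negligible. The same argument applies to the columns that crossed before $\theta_k$. For them, playing $i_0$ for a further time $t$ adds at least $t^2$ to the variance. This proves (L2).

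Block $0$ is good with probability $1-O(e^{-z/2})$, and obeys the bound in Proposition~\ref{p:ren}(iii). This is the completion argument for~\eqref{e:dom}, with no guided phase and $\eta_A=\eta_B=0$. A good block allows $H^{1/4}e^{-6h^2}$ attempts. For large $\kappa$, the probability that so many are made and all fail is at most $e^{-z}$. By Proposition~\ref{p:ren}(ii), the probability that a good block is followed by a bad one is $O(e^{-z/2})$. A union bound shows that, with high probability, all blocks are good and only the condition on $\rho$ can stop the construction early.

\emph{Step 3: growth of the scores.} In the units of block $k$, put
\[
F_k=\|\ell(\theta_k+H)-\ell(\theta_k)\|^2,\qquad F_k'=\|m(\theta_k+H)-m(\theta_k)\|^2,
\]
computed for the play without dormant strategies. Both are at most $H^2$. Let $\EE_k$ denote expectation given the past at $s_k$ and success there. Propositions~\ref{p:ren}(iii) and~\ref{p:mom}, the latter also with the players exchanged, give upper bounds for the means. By Theorem~\ref{t:inv} and Markov's inequality, with conditional probability at least $\frac12$ there are at most $C(1+\rho)H$ switches, with $C$ absolute. The Cauchy--Schwarz inequality then gives lower bounds. Altogether
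\begin{equation}\label{e:means}
cH\le\EE_kF_k,\ \EE_kF_k'\le CH .
\end{equation}
Using Proposition~\ref{p:mom} with $\alpha_0=1$, we also obtain \emph{absolute} constants $c_*,C_*$ such that
\begin{equation}\label{e:drift}
\begin{aligned}
\rho^2\,\EE_kF_k&\le C_*\rho^2H,&\qquad\EE_kF_k'&\ge c_*H&\qquad&\text{if }\rho\le1,\\
\rho^2\,\EE_kF_k&\ge c_*\rho H,&\EE_kF_k'&\le C_*H&&\text{if }\rho\ge1.
\end{aligned}
\end{equation}

Group the blocks into stretches of $N=\lceil\Lambda\rceil$. If the construction reaches $s_{k+1}$, then $F_k$ and $F_k'$ are known at that time. By Azuma's inequality, their sums over a stretch differ from the sums of their conditional means by at most $N\sqrt H$, except with probability $4\exp(-N/2H^3)$. With high probability this holds for all stretches.

Within a stretch, $\sigma_A$ and $\sigma_B$ change by a factor $1+O(NH^2/\Lambda^2)=1+o(1)$. Different intervals $[s_k,s_{k+1}]$ use different columns, and different intervals $[\theta_k,\theta_{k+1}]$ use different rows. Each exceeds $[\theta_k,\theta_k+H]$ by at most $2H^{1/4}$ units. Hence the squared norm of the increment of $\ell$ in a block lies between $F_k$ and $2F_k+8\sqrt H$, and similarly for $m$. Up to factors $1+o(1)$, the increments over a stretch therefore satisfy
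\[
\rho^2\sum F_k\le\Lambda^2\,\Delta\log\sigma_A^2\le2\rho^2\sum F_k,\qquad
\sum F_k'\le\Lambda^2\,\Delta\log\sigma_B^2\le2\sum F_k' .
\]
Choose $\alpha_0$ large in terms of $c_*$ and $C_*$. By~\eqref{e:drift}, $\rho$ increases over any stretch that starts with $\rho\le2/\alpha_0$, and decreases over any stretch that starts with $\rho\ge\alpha_0/2$. So $\rho$ never leaves $[1/\alpha_0,\alpha_0]$.

Return to the original time scale. A stretch lasts $(1+o(1))NH\sigma_B/\Lambda$. By~\eqref{e:means}, the increments of $\Lambda\sigma_A$ and $\Lambda\sigma_B$ are within constant factors of this duration. The fronts are $O(z^2)$ in local coordinates, so $U^*=(1+o(1))\Lambda\sigma_A$. Consequently
\begin{equation}\label{e:growth}
c\,(\Lambda\|q_0\|+t)\le U^*(t)\le C\,(\Lambda\|q_0\|+t),
\end{equation}
and likewise for the columns. Over all blocks $\log\sigma_A$ increases by at least $cH\log^Kn$. Since $n^{-1/2}\le\sigma_A(t)\le1+t$, the blocks cover $[0,T]$. For $t\ge1+\|q_0\|\log n$ we have $\Lambda\|q_0\|=o(t)$, so~\eqref{e:main} follows from~\eqref{e:payoff} and~\eqref{e:growth}.

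\emph{Step 4: distance from equilibrium.} Let $s$ be the birth time of a column, and let $i$ be a used row that does not lead at $s$. Continue the play from $s$ without $i$ and without the earlier columns. The resulting increment $x(t)$ of $\ell$ is independent of the entries of row $i$ in the remaining columns. By Lemma~\ref{l:gauss}(a) on dyadic ranges of the variance,
\[
A_i\cdot x(t)\le\sqrt{\Lambda\,(n^{-1}+\|x(t)\|^2)}\qquad\text{for all }t\le T,
\]
except with probability $O(e^{-\Lambda/4}\log T)$. We may assume this for all of the at most $\log^{2K+4}n$ pairs $(s,i)$.

A row used in block $k$ is not used after $s_{k+2}$, and neither is any column used before $s_{k+2}$. So for $s=s_{k+2}$ the modified play is the true one. Since $\sigma_A$ changes by a factor $1+o(1)$ over two blocks, we get
\[
U_{i(s)}(t)\le(1+o(1))U^*(s)+o(U^*(t))\qquad\text{for all }s\le t\le T .
\]
By~\eqref{e:growth} there is an absolute $\varepsilon>0$ such that $U_{i(s)}(t)\le U^*(t)/2$ whenever $s\le\varepsilon t$ and $t\ge1+\|q_0\|\log n$. Therefore
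\[
\max_i\,(Aq(t))_i-p(t)Aq(t)\ge\frac1{(1+t)^2}\int_0^t\big(U^*(t)-U_{i(s)}(t)\big)\,ds\ge c .
\]
The first inequality here holds in any finite game. The second, which we have just proved in the Poisson game, is a property of the history.

\emph{Step 5: the finite game.} Give the strategies used in the Poisson game distinct labels, chosen uniformly from $\{1,\dots,n\}$. Let $I,J$ be the sets of row and column labels at time $T$. In the finite game the marks $(U_i(0)/\|q_0\|,(A_{ij})_{j\in J})$ of the rows are independent normal vectors, with some density $f_1$. Their first coordinate has correlation $q_{0,j}/\|q_0\|$ with $A_{ij}$. In the Poisson game these correlations vanish; call that density $f_0$.

Since $|J|\le\log^{K+2}n$, the vector of correlations has norm at most $n^{-1/3}$ with high probability. Then $f_1/f_0=1+O(n^{-1/4})$ on marks whose coordinates are bounded by $\log n$. With high probability all marks in the history are of this kind, and the other marks have probability at most $n^{-2}$ under either density. Let $\pi_0,\pi_1$ be the probabilities of the crossing marks. As $n\pi_0\le\log^{K+2}n$, we have $n|\pi_1-\pi_0|=o(1)$. By~\eqref{e:lik}, the rows contribute to the density of the labelled history the factors
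\[
\frac{n^{|I|}(n-|I|)!}{n!}\,e^{-n\pi_0}\prod_{i\in I}f_0
\qquad\text{and}\qquad
(1-\pi_1)^{n-|I|}\prod_{i\in I}f_1
\]
in the Poisson game and the finite game respectively. Their ratio is $1+o(1)$, and the same holds for the columns. So the laws of the two histories on $[0,T]$ are at total variation distance $o(1)$, and the conclusions carry over to the finite game.
\end{proof}

\section{Concluding remarks on FP in random games}\label{s:end}

In a large random game, FP does well without finding an equilibrium. By~\eqref{e:growth} and $U^*\sim\Lambda\sigma_A$, the quantity $\|\ell(t)\|^2/t^2$ has order $1/\log n$. In effect each player mixes about $\log n$ strategies, which are continually replaced by new ones. The best of $n$ replies to such a mixture earns a payoff of order one. An equilibrium with large support averages this advantage away, while an equilibrium with very small support keeps more of it.

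Linear equivalence enters in a different way than in~\cite{OvS}. There it shows that games with the same dynamics can have very different payoffs. Here the state is stationary only up to the linear equivalence in~\eqref{e:coord}, and the payoff comes from that correction: since the slope $a_{i(t)j(t)}(t)$ has mean zero, $\EE A_{i(t)j(t)}=\alpha\,\EE\,\ell_{j(t)}(t)$. This suggests an exact value.

\begin{conjecture}
Let $p_0$ and $q_0$ be the barycentres. Uniformly for $2\le t\le T$, both average payoffs converge in probability to
\[
\int_0^\infty\PP\big(j(0)=j(s)\big)\,ds,
\]
computed in the stationary game with $\alpha=\beta=1$.
\end{conjecture}

The integral is finite by the proof of Proposition~\ref{p:mom}. The main missing point is that the ratio $\rho$ stays close to $1$; we have only shown that it stays bounded. Our method also leaves open other payoff distributions, discrete time, and the limit $t\to\infty$ for fixed $n$, in which the orbit may eventually be captured by an equilibrium or a cycle with small support.

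\end{document}
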